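# Minimax Estimation of Spatial Treatment Effect Boundaries from Pixel Averages: Exact Rates for Convex Polygonal Footprints

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial boundary of a treatment is the distance at which its effect falls to a given fraction of its value at the source. Kikuchi (2025) obtains the rate $n^{-2/5}$ for this distance and applies his method to satellite readings, which are averages over pixels. I determine what such readings allow for the boundary of the underlying field. The model has one source, a strictly decreasing radial effect with two bounded derivatives, a known pixel footprint, uniform locations in a sufficiently large disc, and independent Gaussian errors.

For any convex footprint, no estimator has worst-case error of smaller order than $n^{-2/9}$. For every convex polygon I find the minimax risk up to constants. It is $n^{-2/9}$ unless the polygon is centrally symmetric and inscribed in a circle, in which case it is given by a Diophantine sum in the polygon's widths. The rate is $n^{-8/37}$ for almost every rectangle. It is $n^{-4/19}$ for rectangles with rational aspect ratio, including the nominal $3.5\times5.5$ km satellite pixel. For a circular footprint the boundary is not identified.

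## 1 Introduction

Studies of localized treatments need to know how far the effects reach. That distance determines who is exposed and who can serve as a control.

Kikuchi (2025) defines the boundary $d^*$ by $m(d^*)=\varepsilon m(0)$, where $m$ is a decreasing decay curve. He estimates it by local linear regression on distance and describes the resulting rate, $n^{-2/5}$, as optimal. His application uses TROPOMI satellite measurements of NO$_2$ around coal plants. Two features of those data are absent from his asymptotic theory. Sources are points in the plane, so few observations lie near distance zero. Also, each reading averages over a pixel of nominal size $3.5\times5.5$ km, and the pixel does not shrink as readings accumulate.

This paper asks how well any procedure can recover the boundary of the underlying field from such data. The answer depends on the geometry of the pixel and, for rectangles, on the arithmetic of its side lengths.

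### 1.1 Main Findings

The findings hold under Assumptions 2.1 and 2.2: one radial source, a known footprint, uniform locations in a large enough disc, and independent Gaussian errors. I state them for two derivatives. The theorems cover every integer smoothness $s\ge2$.

**Finding 1: Regression on distance does not identify the boundary.** For every convex footprint, two admissible curves have the same regression function and different boundaries. For a circular footprint they can be chosen to generate the same data distribution (Theorem 3.1).

**Finding 2: No convex footprint permits a rate faster than $n^{-2/9}$.** This holds even for estimators that use both coordinates of each pixel and the monotonicity of the curve (Theorem 4.1).

**Finding 3: Most polygons attain this limit.** Among convex polygons, the only possible exceptions are centrally symmetric and inscribed in a circle. One formula gives the minimax rate for each of them (Theorem 4.2).

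**Finding 4: Common pixel shapes do worse.** Squares, regular hexagons and rectangles with rational aspect ratio give $n^{-4/19}$, the slowest rate of any convex polygon. Almost every rectangle gives $n^{-8/37}$. Every triangle gives $n^{-2/9}$ (Theorem 5.1).

### 1.2 Contributions

**1. Lower Bounds.** For the exceptional polygons I construct alternatives from circular waves that reinforce one another at the source, while their contributions on opposite sides of the pixel nearly cancel.

**2. Stability on a Bounded Window.** The data cover only a disc, so division by the Fourier transform of the pixel is unavailable. I prove a local stability inequality for every convex polygon (Theorem 3.2). Its main step uses rotational symmetry to recover, near the corners, the information that cancels along the sides.

**3. Matching Estimators.** The inequality yields estimators that match the lower bounds without logarithmic loss and without any Diophantine assumption.

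### 1.3 Relation to Literature

#### 1.3.1 Spatial Treatment Effects

In Kikuchi's formal model, $m$ is the conditional mean of the recorded outcome, and the density of distance is bounded away from zero. Here $m$ is the concentration before averaging, which is the object described by dispersion theory. My bounds limit what his data can reveal about that object. They do not contradict his rate under his assumptions. Other recent minimax results concern different targets, namely experimental effects of spatial treatments (Faridani and Leung, 2026) and zero-effect regions (Li and Zhang, 2026).

#### 1.3.2 Degenerate Designs and Deconvolution

With point readings in the plane, the density of distance vanishes linearly at zero. The minimax rate for $m(0)$ is then $n^{-1/3}$ (Hall et al., 1997; Gaïffas, 2005). Pixel averaging adds an inverse problem like that in Berkson regression (Delaigle, Hall and Qiu, 2006).

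The idea that Diophantine approximation can govern a deconvolution rate comes from Johnstone and Raimondo (2004). De Canditiis and Pensky (2006) treat several channels. Those papers study global loss for periodic functions of one variable, where a rational width destroys identification. Here the window is bounded, there is no periodicity, and the corners preserve identification at rational widths.

#### 1.3.3 Integral Geometry

Brown, Schreiber and Taylor (1973) prove that polygons have the Pompeiu property: *a continuous function on the plane whose integral vanishes over every rigid-motion image of a given convex polygon is zero.* I use this theorem. Berenstein, Gay and Yger (1990) invert the Pompeiu transform locally, and Lemma A.1 below is a simple result of that kind.

Podkorytov (1991) bounds the circular mean square of a convex body's Fourier transform by $C\rho^{-3}$. For a square it drops to order $\rho^{-7/2}$ along a sequence of radii (Brandolini, Colzani and Travaglini, 1997). Estimate (5) below extends that calculation. Symmetric inscribed polygons are already known to be exceptional in lattice point discrepancy (see Brandolini and Travaglini, 2019, Section 2.1). To my knowledge, the local stability inequality and the minimax rates obtained here are new.

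### 1.4 Roadmap

Section 2 sets out the model. Section 3 treats identification, Section 4 establishes the minimax rate, and Section 5 evaluates it for particular footprints. Section 6 concludes. The two longer proofs are in the Appendix.

## 2 Theoretical Framework

### 2.1 Data Generating Process

The source is at the origin, and $B_r$ is the open disc of radius $r$ around it. The *footprint* $P\subset\mathbb R^2$ is a known compact convex set with nonempty interior. It contains the origin and has diameter $\ell$. For a decay curve $m$, put

$$f_m(z)=m(|z|),\qquad Tf(z)=\frac1{|P|}\int_P f(z+v)\,dv,\qquad \eta(m)=\|Tf_m\|_{L^2(B_{\bar d})}.$$

**Assumption 2.1 (Data Generating Process).** We observe $(Z_i,Y_i)$, $i=1,\dots,n$, with

$$Y_i=Tf_m(Z_i)+\sigma e_i .$$

The $Z_i$ are uniform on $B_{\bar d}$, the $e_i$ are standard normal, all are independent, and $\sigma>0$.

Fix an integer $s\ge2$, a threshold $\varepsilon\in(0,1)$, constants $L,c_0>0$, and distances $0<d_0<d_1$. Write $\|m\|_s=\max_{0\le j\le s}\|m^{(j)}\|_\infty$ and $d^*(m)=\inf\{d:m(d)\le\varepsilon m(0)\}$.

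**Assumption 2.2 (Smooth Monotone Decay).** The window satisfies $\bar d\ge d_1+6\ell$. The curve belongs to

$$\mathcal M=\{m\in C^s[0,\bar d+\ell]:\ m>0,\ \|m\|_s\le L,\ m'\le-c_0,\ d_0\le d^*(m)\le d_1\}.$$

Some $m_0\in\mathcal M$ satisfies all these inequalities strictly.

Any exponential curve with boundary in $(d_0,d_1)$ can serve as $m_0$ if $L$ is large and $c_0$ is small. The minimax risk is

$$R_n=\inf_{\hat d}\ \sup_{m\in\mathcal M}\ \mathbb E_m|\hat d-d^*(m)|.$$

Constants $c,C>0$ may depend on $P$ and the fixed parameters. The symbol $\asymp$ denotes equality up to such constants for large arguments.

*Remark 2.1.* Rotating $P$ about the origin leaves $\eta(m)$ and $R_n$ unchanged, because the field and the design are both rotation invariant.

### 2.2 Resonant Footprints

**Definition 2.1 (Resonance).** A convex polygon is *resonant* if its sides can be paired so that the members of each pair are opposite sides of a rectangle. Its *widths* $w_1,\dots,w_\nu$ are the distances between paired sides.

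Equivalently, the polygon is centrally symmetric and inscribed in a circle. Indeed, a pairing makes opposite side vectors negatives of one another, so the polygon has a centre of symmetry. This is the centre of each rectangle, so adjacent vertices are equidistant from it. Conversely, opposite sides of a symmetric inscribed polygon span a parallelogram with equal diagonals.

For a resonant polygon let $\alpha=(w_2/w_1,\dots,w_\nu/w_1)$. Let $\|k\alpha\|$ be the sup-norm distance from $k\alpha$ to $\mathbb Z^{\nu-1}$. For any convex polygon define

$$V(N)=\sum_{k=1}^N a_k,\qquad a_k=\begin{cases}\dfrac{k^4}{\|k\alpha\|^2+k^{-1/2}}&\text{if $P$ is resonant},\\[2mm] k^4&\text{otherwise.}\end{cases}\tag{1}$$

Since $\|jk\alpha\|\le j\|k\alpha\|$, we have $a_{jk}\ge j^2a_k$. Hence, for positive integers $j$ and $N$,

$$cN^5\le V(N)\le CN^{11/2},\qquad V(jN)\ge j^2V(N).\tag{2}$$

*Remark 2.2.* A pixel detects a circular wave mainly where a side is tangent to a wavefront. Paired sides cancel when the width between them is a multiple of the wavelength. The term $\|k\alpha\|^2$ measures how far the pairs are from cancelling simultaneously. The term $k^{-1/2}$ is what survives near the corners.

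## 3 Nonparametric Identification

### 3.1 Failure of Identification

Let $J_0$ be the Bessel function, and put $j_\rho(z)=J_0(\rho|z|)$ and $\mu(\xi)=|P|^{-1}\int_Pe^{i\xi\cdot v}dv$. For every $\rho\in\mathbb C$,

$$j_\rho(z)=\frac1{2\pi}\int_{S^1}e^{i\rho\theta\cdot z}d\theta,\qquad Tj_\rho(z)=\frac1{2\pi}\int_{S^1}\mu(\rho\theta)e^{i\rho\theta\cdot z}d\theta.\tag{3}$$

**Theorem 3.1 (Failure of Identification).** *Under Assumptions 2.1–2.2, there are two curves in $\mathcal M$ with different boundaries and the same function $d\mapsto\mathbb E[Y_i\mid |Z_i|=d]$. If $P$ is a disc centred at the origin, they can be chosen to give the same distribution of $(Z_i,Y_i)$.*

*Proof.* By (3), the average of $Tj_\rho$ over $|z|=d$ is $h(\rho)J_0(\rho d)$, where $h(\rho)=|P|^{-1}\int_Pj_\rho$. The function $h$ is even, entire and of exponential type, and $h''(0)<0$. Thus $h(\sqrt{\cdot})$ is nonconstant and entire of order at most $1/2$. By Hadamard's factorization theorem, $h(\rho_0)=0$ for some complex $\rho_0$.

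Put $u(r)=\operatorname{Re}J_0(\rho_0r)$. Adding a multiple of $u$ to a curve leaves its regression on distance unchanged. Since $u$ is analytic and $u(0)=1$, it equals $\varepsilon$ at only finitely many points of $[d_0,d_1]$. Adding a small constant to $m_0$ moves its boundary strictly monotonically, so we may assume $u(d^*(m_0))\ne\varepsilon$. For small $\delta>0$, the curve $m_0+\delta u$ then lies in $\mathcal M$ and has a different boundary.

For a centred disc, $\mu(\rho_0\theta)=h(\rho_0)=0$ for all $\theta$, so $Tf_u=0$. ∎

### 3.2 Identification with Polygonal Footprints

With a polygonal footprint, keeping both coordinates of $Z_i$ restores identification in the following quantitative form.

**Theorem 3.2 (Local Stability).** *Let $P$ be a convex polygon and $\bar d\ge d_1+6\ell$. There is a constant $C$ such that, for all $m\in C^s[0,\bar d+\ell]$, all integers $N\ge1$ and all $r\in\{0\}\cup[d_0,d_1]$,*

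$$|m(r)|\le C\sqrt{V(N)}\,\eta(m)+CN^{-s}\|m\|_s.\tag{4}$$

The proof is in Appendix A.1. To deduce identification of $d^*$, apply (4) to the difference of two observationally equivalent curves and let $N\to\infty$.

## 4 Nonparametric Estimation and Minimax Rates

### 4.1 A Lower Bound for All Convex Footprints

**Lemma 4.1 (Two Alternatives).** *Under Assumptions 2.1–2.2, let $N=N(n)\to\infty$. Suppose there are curves $u=u_n$ with*

$$u(0)=1,\qquad \sup_{[d_0,d_1]}|u|\to0,\qquad \|u\|_s\le CN^s,\qquad \eta(u)^2\le CN^{2s}/n.$$

*Then $R_n\ge cN^{-s}$ for large $n$.*

*Proof.* For a small fixed $\delta>0$, the curve $m_1=m_0+\delta N^{-s}u$ belongs to $\mathcal M$. For large $n$, the function $m_1-\varepsilon m_1(0)$ has absolute value at least $\delta\varepsilon N^{-s}/2$ at $d^*(m_0)$. It is $L$-Lipschitz, so the two boundaries differ by at least $cN^{-s}$.

The Kullback–Leibler divergence between the two samples is $n\delta^2N^{-2s}\eta(u)^2/(2\sigma^2\pi\bar d^2)$, which is bounded. Le Cam's two-point bound applies (Tsybakov, 2009, Theorem 2.2). ∎

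**Theorem 4.1 (Universal Lower Bound).** *Under Assumptions 2.1–2.2, every convex footprint has $R_n\ge cn^{-s/(2s+5)}$ for large $n$.*

*Proof.* Take a real radial Schwartz function $\phi$ with $\phi(0)=1$ whose Fourier transform vanishes near zero. Then $\phi=\operatorname{div}F$ for a Schwartz vector field $F$. Define $u(|z|)=\phi(Nz)$. The divergence theorem gives

$$|Tf_u(z)|\le CN^{-1}g(z),\qquad g(z)=\int_{\partial P}|F(N(z+v))|\,|dv|.$$

By convexity, the part of $\partial P$ inside any disc of radius $t$ has length at most $2\pi t$. Hence $\|g\|_\infty\le CN^{-1}$. Also $\|g\|_1\le CN^{-2}$, so $\eta(u)^2\le CN^{-5}$. Apply Lemma 4.1 with $N=n^{1/(2s+5)}$. ∎

*Remark 4.1.* The alternative does not depend on $P$, and the constants depend on $P$ only through its diameter and area. The bound therefore also holds if each observation has its own fixed convex footprint containing the origin, with diameters at most $\ell$ and areas bounded below.

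### 4.2 Boundary Estimator

Let $P$ be a convex polygon. I turn (4) into a linear estimator by the duality used in optimal recovery (Donoho, 1994).

Consider the functional $(Tf_m,m)\mapsto m(r)$, defined on a subspace of $L^2(B_{\bar d})\times C^s$. By the Hahn–Banach theorem it extends to the whole product, still dominated by the norm on the right of (4). The Riesz theorem then gives a weight function $g_r$ such that

$$\mathbb E\,g_r(Z_1)^2\le CV(N),\qquad \big|\mathbb E[g_r(Z_1)Tf_m(Z_1)]-m(r)\big|\le CN^{-s}\|m\|_s\quad\text{for all }m.$$

**Definition 4.1 (Boundary Estimator).** With $r_j=d_0+j(d_1-d_0)/n$, set

$$\hat m(r)=\frac1n\sum_{i=1}^ng_r(Z_i)Y_i,\qquad \hat d=d_0+\frac{d_1-d_0}{n}\,\#\{1\le j\le n:\hat m(r_j)>\varepsilon\hat m(0)\}.$$

Inverting a monotone curve by counting is the device of Dette, Neumeyer and Pilz (2006).

### 4.3 Asymptotic Theory

**Theorem 4.2 (Minimax Rate).** *Let Assumptions 2.1–2.2 hold, and let $P$ be any convex polygon. Let $N_n$ be the least positive integer $N$ with $N^{2s}V(N)\ge n$. Then*

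$$R_n\asymp N_n^{-s}.$$

*The estimator in Definition 4.1 with $N=N_n-1$ attains this rate.*

*Proof.* **Upper bound.** For this $N$ we have $V(N)/n<N^{-2s}$. The variance of $\hat m(r)$ is at most $C(L^2+\sigma^2)V(N)/n$, so its mean squared error is at most $CN^{-2s}$.

Since $|m(r_j)-\varepsilon m(0)|\ge c_0|r_j-d^*|$, the point $r_j$ is misclassified with probability at most

$$\min\{1,\ CN^{-2s}(r_j-d^*)^{-2}\}.$$

Summing over the grid gives $\mathbb E|\hat d-d^*|\le C(N^{-s}+n^{-1})\le CN_n^{-s}$.

**Lower bound.** If $P$ is not resonant, Theorem 4.1 suffices. Otherwise put $\rho_k=2\pi k/w_1$. I first show that

$$\int_{S^1}|\mu(\rho_k\theta)|^2d\theta\le Ck^{-3}\big(\|k\alpha\|^2+k^{-1/2}\big)=Ck/a_k.\tag{5}$$

The divergence theorem writes $\mu(\xi)$ as a sum over sides. Let $|\xi|=\rho$, and let $t\in[-\pi/2,\pi/2]$ be the angle between $\xi$ and the normal line of the $j$th pair. That pair contributes at most

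$$C\rho^{-1}\,\big|\sin(\tfrac12w_j\rho\cos t)\big|\,\min\{1,(\rho|t|)^{-1}\}$$

in absolute value. At $\rho=\rho_k$, the sine is at most $\pi\|k\alpha\|+C\min\{1,\rho t^2\}$. Estimate (5) now follows from

$$\int\min\{1,(\rho t)^{-2}\}\,dt\le C\rho^{-1},\qquad \int\min\{1,\rho t^2\}^2(\rho t)^{-2}\,dt\le C\rho^{-3/2}.$$

Choose $\phi$ with $|\phi|\ge1$ on $B_{\bar d}$ and $\hat\phi\in C_c^\infty(B_{\pi/w_1})$. Let $\pi_k$ be the uniform probability measure on the circle $|\xi|=\rho_k$. By (3), the Fourier transform of $\phi\,Tj_{\rho_k}$ is $\hat\phi*(\mu\pi_k)$. These transforms have disjoint supports. By Cauchy–Schwarz,

$$|\hat\phi*(\mu\pi_k)|^2\le(|\hat\phi|*\pi_k)\,\big(|\hat\phi|*(|\mu|^2\pi_k)\big).$$

The first factor is at most $C/k$. Integrating and using (5) gives $\|\phi\,Tj_{\rho_k}\|_2^2\le C/a_k$.

Now take $N=N_n$ and

$$u(r)=\frac1{V(N)}\sum_{k=1}^Na_kJ_0(\rho_kr).$$

Orthogonality gives $\eta(u)^2\le C/V(N)\le CN^{2s}/n$. We also have $u(0)=1$ and $\|u\|_s\le CN^s$. Finally, $|J_0(t)|\le Ct^{-1/2}$ and (2) give

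$$\sup_{[d_0,d_1]}|u|\le \frac{V(\lfloor\sqrt N\rfloor)}{V(N)}+CN^{-1/4}\to0.$$

Lemma 4.1 completes the proof. ∎

## 5 Results by Footprint

The widths of a resonant $2\nu$-gon of circumradius $R$ are constrained only by $0<w_j<2R$ and $\sum_j\arccos(w_j/2R)=\pi/2$. By the implicit function theorem, $\alpha$ ranges over an open subset of $\mathbb R^{\nu-1}$. "Almost every" refers to Lebesgue measure on that set.

**Theorem 5.1 (Explicit Rates).** *Under Assumptions 2.1–2.2, convex polygonal footprints give the following orders.*

| Footprint | $V(N)$ | $R_n$ | $R_n$ for $s=2$ |
|---|---|---|---|
| Not resonant | $N^5$ | $n^{-s/(2s+5)}$ | $n^{-2/9}$ |
| Almost every resonant $2\nu$-gon, $\nu\ge4$ | $N^5$ | $n^{-s/(2s+5)}$ | $n^{-2/9}$ |
| Almost every resonant hexagon | $N^5\log N$ | $(n/\log n)^{-s/(2s+5)}$ | $(n/\log n)^{-2/9}$ |
| Almost every rectangle | $N^{21/4}$ | $n^{-4s/(8s+21)}$ | $n^{-8/37}$ |
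| Resonant, $\alpha\in\mathbb Q^{\nu-1}$ | $N^{11/2}$ | $n^{-2s/(4s+11)}$ | $n^{-4/19}$ |

*Up to constants, the risk for every convex polygon lies between those in the first and last rows.*

The proof is in Appendix A.2.

**Key finding:** The nominal TROPOMI pixel has aspect ratio $11/7$, which places it in the last row. With two derivatives, its minimax rate is $n^{-4/19}$. Any triangle, and any parallelogram that is not a rectangle, has a strictly faster rate.

## 6 Conclusion

A boundary defined relative to the source level requires recovering the field at a single point. Pixel averaging makes this much harder than regression on distance suggests.

**Main findings:** In the model studied here, with two derivatives, the best exponent available to a convex footprint is $2/9$, compared with $2/5$ in Kikuchi's model. Theorem 4.2 gives the exact order for every convex polygon.

**Practical implications:** Researchers interested in the underlying field should keep the position and shape of each pixel. No correction based only on the regression curve in distance can recover the boundary over the whole class.

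**Scope and future directions:** The rates are asymptotic for a fixed footprint, and their constants depend on it. The gaps between the polygonal exponents are small, and I make no claim about their numerical importance at a given sample size. Actual satellite footprints vary across the swath and do not weight their area exactly uniformly. Matching bounds for such footprints, for curved footprints and for overlapping sources are not established here. Neither is adaptation to unknown smoothness.

## References

Berenstein, C. A., R. Gay and A. Yger (1990). Inversion of the local Pompeiu transform. *Journal d'Analyse Mathématique* 54.

Brandolini, L., L. Colzani and G. Travaglini (1997). Average decay of Fourier transforms and integer points in polyhedra. *Arkiv för Matematik* 35, 253–275.

Brandolini, L. and G. Travaglini (2019). Fourier analytic techniques for lattice point discrepancy. arXiv:1909.03439.

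Brown, L., B. M. Schreiber and B. A. Taylor (1973). Spectral synthesis and the Pompeiu problem. *Annales de l'Institut Fourier* 23, 125–154.

De Canditiis, D. and M. Pensky (2006). Simultaneous wavelet deconvolution in periodic setting. *Scandinavian Journal of Statistics* 33.

Delaigle, A., P. Hall and P. Qiu (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *Journal of the Royal Statistical Society B* 68.

Dette, H., N. Neumeyer and K. F. Pilz (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli* 12.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Faridani, S. and M. P. Leung (2026). Designing spatial treatments. arXiv:2609.08335.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* 14.

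Hall, P., J. S. Marron, M. H. Neumann and D. M. Titterington (1997). Curve estimation when the design density is low. *Annals of Statistics* 25.

Johnstone, I. M. and M. Raimondo (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics* 32, 1781–1804.

Kikuchi, T. (2025). Nonparametric identification and estimation of spatial treatment effect boundaries: Evidence from 42 million pollution observations. arXiv:2510.12289.

Li, P. and Y. Zhang (2026). The reach of treatment effects: Randomization inference for zero-effect regions. arXiv:2610.20759.

Podkorytov, A. N. (1991). The asymptotic of a Fourier transform on a convex curve. *Vestnik Leningrad University, Mathematics* 24.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.2

By homogeneity assume $\|m\|_s=1$. Extend $m$ to a $C^s$ function on $[0,\infty)$, supported in $[0,\bar d+2\ell]$ and with norm at most $C$. Write $f=f_m$, $\eta=\eta(m)$ and $z=(x,y)$. The function $f$ is Lipschitz and satisfies $\mathcal Rf=0$, where $\mathcal R=x\partial_y-y\partial_x$.

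Lemma A.1 gives a crude bound, which suffices at low frequencies. Lemmas A.2 and A.3 give precise bounds at high frequencies.

**Lemma A.1 (Low Frequencies).** *There are $C$ and an integer $\gamma\ge0$ such that $|\int f\varphi|\le C\|\varphi\|_{C^\gamma}\eta$ for all $\varphi\in C_c^\infty(B_{\bar d-2\ell})$.*

*Proof.* Call a convolution operator $U$ *controlled on $B_r$* if $|\langle Uf,\varphi\rangle|\le C\|\varphi\|_{C^\gamma}\eta$ for all $\varphi\in C_c^\infty(B_r)$, with some $C,\gamma$ independent of $m$. The operator $T$ is controlled on $B_{\bar d}$. Control is preserved by sums, by derivatives and, since $f$ is radial, by averaging over rotations. It is also preserved by the derivation $U\mapsto U'=\mathcal RU-U\mathcal R$, because $U'f=\mathcal RUf$.

Apply to $\partial_xT$ the product of the derivatives along all sides of $P$. The divergence theorem and integration along each side show that the result is

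$$U=\sum_vp_v\tau_v.$$

Here $v$ runs over the vertices, $\tau_vf=f(\cdot+v)$, and the $p_v$ are real polynomials in $\partial_x,\partial_y$. The operator $U$ is controlled on $B_{\bar d}$. It is nonzero because its symbol is a product of nonzero entire functions.

We have $\tau_v'=l_v\tau_v$, where $l_v=v_2\partial_x-v_1\partial_y$. The map $p\mapsto p'$ does not raise the degree of a polynomial. If $p_u\neq0$, then

$$p_uU'-(p_u'+p_ul_u)U=\sum_v\big[p_up_v'-p_u'p_v+p_up_v(l_v-l_u)\big]\tau_v.$$

The term $v=u$ vanishes. Every other nonzero term remains nonzero, because the last summand in its bracket has strictly the highest degree. Repeat until one term is left, and remove its translation. We obtain a nonzero differential operator $q$ that is controlled on $B_{\bar d-\ell}$. Averaging $q^*q$ over rotations gives a controlled operator $\mathcal Q=Q(-\nabla^2)$, where $Q$ is a nonzero polynomial.

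Let $\mathcal E$ be a fundamental solution of $\mathcal Q$, made radial by averaging. Take a radial $\chi\in C_c^\infty(B_{\bar d-\ell})$ equal to one on $B_{\bar d-2\ell}$, and put $f_1=\mathcal E*(\chi\mathcal Qf)$. Since $\mathcal E$ has finite order on bounded sets, we have $|\langle f_1,\varphi\rangle|\le C\|\varphi\|_{C^\gamma}\eta$ on $C_c^\infty(B_{\bar d})$, after enlarging $\gamma$.

On $B_{\bar d-2\ell}$, the difference $h=f-f_1$ is a radial solution of the elliptic equation $\mathcal Qh=0$, so it is analytic. It is determined by the numbers $\nabla^{2j}h(0)$, which obey a recurrence of order $\deg Q$. Thus $h$ lies in the space $\mathcal N$ spanned by the $\deg Q$ independent entire solutions $\partial_t^jJ_0(\sqrt t\,|z|)$. Here $t$ is a root of $Q$ and $j$ is less than its multiplicity.

Suppose $g\in\mathcal N$ and $Tg=0$ on $B_\ell$. By analyticity $Tg=0$ everywhere. Since $g$ is radial, its integral over every rigid-motion image of $P$ vanishes, so $g=0$ by the Pompeiu property. Therefore finitely many functionals $g\mapsto\langle Tg,\varphi_j\rangle$, with $\varphi_j\in C_c^\infty(B_\ell)$, define a norm on $\mathcal N$. Each satisfies

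$$\langle Th,\varphi_j\rangle=\langle Tf,\varphi_j\rangle-\langle f_1,T^*\varphi_j\rangle=O(\eta).$$

Hence $|h|\le C\eta$ on $B_{\bar d-2\ell}$, and the lemma follows. ∎

**Notation for high frequencies.** Let $\lambda\ge2$. For $\beta\in C_c^\infty(\mathbb R\setminus\{0\})$, let $\beta_\lambda$ be the Fourier multiplier on the line with symbol $\beta(\xi/\lambda)$. Suppose a compactly supported distribution $u$ and a number $b$ depend on $\lambda$ and $m$. Write "$u\prec b$ on $I$" if

$$\|\beta_\lambda u\|_{L^2(I)}\le C_\beta\, b\quad\text{for every such }\beta,$$

with $C_\beta$ independent of $\lambda$ and $m$. On bounded intervals we always have $u\prec\|u\|_\infty$. Call $u$ *negligible* if $u\prec\lambda^{-M}$ on every bounded interval for every $M$. Constants below may depend on $M$.

Define the weighted line integrals

$$A_\Omega(x)=\int f(x,y)\Omega(y)\,dy,\qquad A=A_1.$$

The equation $y\partial_xf=x\partial_yf$ and integration by parts give, for smooth $\psi$,

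$$(A_{y\psi})'=-xA_{\psi'}.\tag{6}$$

I use three rules.

- **(R1)** $u\prec b$ if and only if $u'\prec\lambda b$. To see this, replace $\beta(\xi)$ by $\xi^{\pm1}\beta(\xi)$.
- **(R2)** On bounded intervals, $u\prec b$ implies $xu\prec b$. Indeed, $\beta_\lambda(xu)=x\beta_\lambda u-i\lambda^{-1}(\beta')_\lambda u$.
- **(R3)** If $\Omega$ vanishes on a fixed neighbourhood of zero and $\|\Omega^{(j)}\|_\infty\le C_j\lambda^{c+j/2}$ for all $j$, then $A_\Omega$ is negligible. Indeed, (6) gives $A_\Omega'=-xA_{(\Omega/y)'}$. Iterating yields $\|A_\Omega^{(j)}\|_\infty\le C_j\lambda^{c+j/2}$, so $A_\Omega\prec\lambda^{c-j/2}$ by (R1).

From now on $I=[-d_1-2\ell,d_1+2\ell]$ and $I^+=[-d_1-3\ell,d_1+3\ell]$.

**Lemma A.2 (Sides and Corners).** *For every $M$, the following hold on $I$.*

*(a) If $P$ is not resonant, then $A\prec\lambda\eta+\lambda^{-M}$.*

*(b) If $P$ is resonant, then $A(\cdot+w_j)-A\prec\lambda\eta+\lambda^{-M}$ for each $j$.*

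*(c) If $P$ is resonant, then $A\prec\lambda^{5/4}\eta+\lambda^{-M}$.*

*Proof.* **Step 1: Two identities.** Rotate $P$ so that a chosen side is vertical. Then translate it vertically so that a chosen horizontal line meeting it has height zero. This translation has length at most $\ell$. For the repositioned polygon, $G(z)=\int_Pf(z+v)dv$ therefore satisfies $\|G\|_{L^2(B_{\bar d-\ell})}\le C\eta$.

Fix $\delta\in(0,\ell)$ such that every nonzero vertex height exceeds $2\delta$ in absolute value. For $\Omega\in C_c^\infty(-\delta,\delta)$ write $g\{\Omega\}(x)=\int g(x,y)\Omega(y)dy$.

For a nonhorizontal side $E$ from $(x_1,t_1)$ to $(x_2,t_2)$, with $t_1<t_2$, put

$$c_E=\frac{x_2-x_1}{t_2-t_1},\qquad F_E(x,y)=\int_{t_1}^{t_2}f\big(x+x_1+c_E(t-t_1),\,y+t\big)\,dt.$$

Then $\partial_xG=\sum_E\pm F_E$, with plus signs for right sides and minus signs for left sides.

The function $G\{\Omega\}$ is bounded by $C\|\Omega\|_2$. Its $L^2$ norm on $|x|\le d_1+4\ell$ is at most $C\|\Omega\|_2\eta$. Rapid decay of the kernel of $\beta_\lambda$ and (R1) give

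$$\sum_E\pm F_E\{\Omega\}\prec\lambda\|\Omega\|_2(\eta+\lambda^{-M})\quad\text{on }I^+,\text{ for every }M.\tag{7}$$

Applying $c_E\partial_x+\partial_y$ to $F_E$ differentiates the integrand in $t$. Hence

$$c_E\,(F_E\{\Omega\})'-F_E\{\Omega'\}=A_{\Omega(\cdot-t_2)}(x+x_2)-A_{\Omega(\cdot-t_1)}(x+x_1).\tag{8}$$

For all the weights used below, (R3) makes a term on the right negligible unless its vertex has height zero. Call $E$ *slanted* if $c_E\ne0$.

**Step 2: Proof of (a) and (b).** Choose the horizontal line to avoid all vertices, and take a fixed $\Omega$ with $\int\Omega=1$. For slanted $E$, each $F_E\{\Omega^{(j)}\}$ is bounded. Repeated use of (8) and (R1) then shows that $F_E\{\Omega\}$ is negligible.

For a vertical side with abscissa $x_E$,

$$F_E\{\Omega\}=A_{\tilde\Omega}(\cdot+x_E),\qquad \tilde\Omega(y)=\int_{t_1}^{t_2}\Omega(y-t)\,dt.$$

Near zero, $\tilde\Omega$ equals one if $E$ meets the line and zero otherwise. By (R3), the left side of (7) is, up to a negligible term, the sum of $\pm A(\cdot+x_E)$ over the vertical sides that meet the line.

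If $P$ is not resonant, make vertical a side that has no partner in the sense of Definition 2.1. Either it is the only vertical side, or the two vertical sides have different ranges of heights. In both cases the line can be chosen to meet exactly one vertical side. Since $|x_E|\le\ell$, this proves (a). If $P$ is resonant, make the $j$th pair vertical and let the line meet both of its members. This proves (b).

**Step 3: An induction for (c).** Make one pair vertical and take the line through its lower endpoints. These are $(x_-,0)$ and $(x_+,0)$, with $w=x_+-x_->0$. By convexity no other vertex has height zero. Put

$$\Delta u(x)=u(x+x_+)-u(x+x_-),\qquad I'=(I-x_-)\cap(I-x_+)\subset I^+.$$

Let $\mathcal W$ be the set of bounded smooth functions whose derivatives of every positive order are bounded and square integrable. For $\omega\in\mathcal W$ write $A[\omega]=A_{\omega(\sqrt\lambda\,\cdot)}$. With $b_M=\lambda^{5/4}\eta+\lambda^{-M}$, I claim that

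$$A[\omega]\prec b_M\quad\text{on }I,\text{ for every }\omega\in\mathcal W.\tag{9}$$

The constants may depend on $\omega$. Taking $\omega=1$ gives (c). The claim is trivial for $M=0$. Assume it for $M$; I prove it for $M+\frac12$.

Fix $\zeta\in C_c^\infty(-\delta,\delta)$ equal to one near zero, and let $\Omega(y)=\zeta(y)\omega(\sqrt\lambda y)$. Then $\|\Omega'\|_2\le C\lambda^{1/4}$. By (R3), $A_{\Omega^{(j)}}-\lambda^{j/2}A[\omega^{(j)}]$ is negligible for each $j\ge0$.

For a slanted side put $g_j=F_E\{\Omega^{(j)}\}$. Equations (8) and (9) give

$$c_Eg_j'-g_{j+1}\prec\lambda^{j/2}b_M\quad\text{on }I'.$$

Start from the trivial bound $g_k\prec\lambda^{k/2}$ and descend using (R1). This gives $g_j\prec\lambda^{j/2-1}b_M+\lambda^{j-k/2}$ for $j\le k$. Taking $k$ large yields $g_1\prec b_{M+1/2}$ on $I'$.

For the two vertical sides, (8) shows that $F_E\{\Omega'\}-A[\omega](\cdot+x_\pm)$ is negligible. Applying (7) to $\Omega'$ therefore gives

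$$\Delta A[\omega]\prec b_{M+1/2}\quad\text{on }I',\text{ for every }\omega\in\mathcal W.\tag{10}$$

**Step 4: Separating the two sides.** Suppose that $\psi'(t)$ and $t\psi(t)$ both belong to $\mathcal W$, and put $u=A[\psi']$. By (6),

$$A[t\psi]'=-\lambda xu.\tag{11}$$

By (10), (11) and (R1), both $\Delta u$ and $\Delta(xu)$ are $\prec b_{M+1/2}$ on $I'$. Now use the identity

$$w\,u(x+x_\pm)=\Delta(xu)(x)-(x+x_\mp)\,\Delta u(x).$$

The intervals $I'+x_-$ and $I'+x_+$ cover $I$, because $I$ has length at least $2w$. So (R2) gives $A[\psi']\prec b_{M+1/2}$ on $I$. Then (11), (R2) and (R1) give $A[t\psi]\prec b_{M+1/2}$ on $I$ as well.

It remains to decompose a general $\omega\in\mathcal W$. Take $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$, and set

$$\psi_0(t)=\chi(t)\int_0^t\omega,\qquad \psi_1(t)=\frac{\omega(t)-\psi_0'(t)}{t}.$$

The numerator of $\psi_1$ vanishes on $[-1,1]$, and all derivatives of $\psi_1$ are $O((1+|t|)^{-1})$. Hence $\psi_0'$, $t\psi_0$, $\psi_1'$ and $t\psi_1$ all belong to $\mathcal W$. Since $\omega=\psi_0'+t\psi_1$, claim (9) holds for $M+\frac12$. ∎

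**Lemma A.3 (One Frequency Band).** *Fix $\beta$ supported in $1\le|\xi|\le2^{s+1}$, and put $u=\beta_\lambda A$. There is a positive integer $C_1$ such that, for every $M$, every integer $\lambda\ge2$ and every $r\in\{0\}\cup[d_0,d_1]$,*

$$\lambda\int_0^\pi|u(r\cos t)|\,dt\le C_M\Big(\sqrt{V(C_1\lambda)}\,\eta+\lambda^{-M}\Big).$$

*Proof.* Since $M$ is arbitrary, fixed powers of $\lambda$ multiplying $\lambda^{-M}$ can be ignored. Note that $u$ and $\hat u$ are bounded uniformly in $\lambda$.

**Case $r\ge d_0$.** The set where $\sin t\le\lambda^{-M}$ contributes $O(\lambda^{-M})$ to the integral. On the rest, Cauchy–Schwarz with weight $\sin t$ gives the bound $C\sqrt{\log\lambda}\,\|u\|_{L^2(I)}$. By Lemma A.2(a) or (c), the coefficient of $\eta$ is at most $C\lambda^{9/4}\sqrt{\log\lambda}\le C\lambda^{5/2}$. This suffices by (2).

**Case $r=0$, $P$ not resonant.** Write $u=\tilde\beta_\lambda u$, where $\tilde\beta=1$ on the support of $\beta$. Cauchy–Schwarz and the decay of the kernel give $|u(0)|\le C\lambda^{1/2}\|u\|_{L^2(I)}+C\lambda^{-M}$. Lemma A.2(a) again gives the coefficient $C\lambda^{5/2}$.

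**Case $r=0$, $P$ resonant.** Choose $\phi\in C_c^\infty(-w_1,w_1)$ whose translates by $w_1\mathbb Z$ sum to one. With $\rho_k=2\pi k/w_1$, define

$$p(x)=\sum_{j\in\mathbb Z}(\phi u)(x+jw_1)=\sum_{k\in\mathbb Z}p_ke^{i\rho_kx},\qquad p_k=w_1^{-1}\widehat{\phi u}(\rho_k).$$

Then $p(0)=u(0)$. For $x\in[0,2\ell]$,

$$p(x)-u(x)=\sum_j\phi(x+jw_1)\,[u(x+jw_1)-u(x)].$$

Each bracket with a nonzero coefficient telescopes into boundedly many values of $u(\cdot+w_1)-u$ at points of $[-\ell,2\ell]\subset I$. Put $e=\lambda\eta+\lambda^{-M}$. Lemma A.2(b) gives $\|p-u\|_{L^2[0,2\ell]}\le Ce$. Parts (b) and (c) then give

$$\|p(\cdot+w_j)-p\|_{L^2[0,w_1]}\le Ce\quad\text{for each }j,\qquad \|p\|_{L^2[0,w_1]}\le C\lambda^{1/4}e.$$

By Parseval's identity,

$$\sum_k\big(\|k\alpha\|^2+\lambda^{-1/2}\big)|p_k|^2\le Ce^2.$$

Because $\hat\phi$ decays rapidly, the indices with $|\rho_k|\notin[\lambda/2,2^{s+2}\lambda]$ contribute $O(\lambda^{-M})$ to $\sum|p_k|$. The other indices satisfy $c\lambda\le|k|\le C_1\lambda$ for a fixed integer $C_1$. Cauchy–Schwarz and (1) yield

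$$|u(0)|\le Ce\,\lambda^{-2}\sqrt{V(C_1\lambda)}+C\lambda^{-M}.$$

Multiplying by $\lambda$ finishes the proof. ∎

**Completion of the proof of Theorem 3.2.** Let $K^0$ be a radial Schwartz function whose Fourier transform equals one on $B_1$ and vanishes outside $B_2$. Solve the Vandermonde system

$$\sum_{i=0}^{s-1}q_i2^{-ij}=\mathbf 1\{j=0\},\qquad 0\le j<s.$$

Set $K(z)=\sum_iq_i4^iK^0(2^iz)$ and $K_\lambda(z)=\lambda^2K(\lambda z)$. Then $\hat K(\xi)=\kappa(|\xi|)$, where $\kappa=1$ on $[0,1]$ and $\kappa=0$ on $[2^s,\infty)$.

The kernel $K$ integrates to one and its polynomial moments of positive order vanish. In addition, $\int K(z)|z|^jdz=0$ for $1\le j<s$. Apply Taylor's formula to $m$ if $r=0$, and to $f$ if $r\ge d_0$. In both cases,

$$|K_\lambda*f(r,0)-m(r)|\le C\lambda^{-s}.\tag{12}$$

Since $\hat f(\xi)=\hat A(|\xi|)$, Fourier inversion in polar coordinates gives the standard backprojection formula

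$$(K_{2\lambda}-K_\lambda)*f(r,0)=\frac\lambda{2\pi}\int_0^\pi(\beta_\lambda A)(r\cos t)\,dt,\qquad \beta(\xi)=|\xi|\big[\kappa(|\xi|/2)-\kappa(|\xi|)\big].\tag{13}$$

Inequality (4) is trivial for bounded $N$, so let $N$ be large. Let $\Lambda_0\le\Lambda$ be the largest powers of two with $\Lambda_0^{\gamma+2}\le N$ and $C_1\Lambda\le N$. Take $M=s(\gamma+2)$, so that $\Lambda_0^{-M}\le CN^{-s}$.

Multiply $K_{\Lambda_0}((r,0)-\cdot)$ by a fixed cutoff in $C_c^\infty(B_{d_1+2\ell})$ that equals one on $B_{d_1+\ell}$. Lemma A.1 and the decay of $K$ give

$$|K_{\Lambda_0}*f(r,0)|\le C\Lambda_0^{\gamma+2}\eta+C\Lambda_0^{-M}\le C\sqrt{V(N)}\,\eta+CN^{-s}.$$

For a power of two $\lambda\in[\Lambda_0,\Lambda)$, inequality (2) gives $V(C_1\lambda)\le(\lambda/\Lambda)^2V(N)$. By Lemma A.3, the corresponding terms (13) sum in absolute value to at most $C\sqrt{V(N)}\,\eta+CN^{-s}$. Combining these bounds with (12) at $\lambda=\Lambda$ proves (4). ∎

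### A.2 Proof of Theorem 5.1

By Theorem 4.2, it suffices to find the order of $V(N)$. The first row and the final assertion follow from (1) and (2). If $\alpha$ is rational, then $a_k=k^{9/2}$ along an arithmetic progression, which gives the last row.

Now let $p=\nu-1\in\{1,2,3\}$. By the Borel–Cantelli lemma, almost every $\alpha\in\mathbb R^p$ satisfies

$$\operatorname{dist}(h\cdot\alpha,\mathbb Z)\ge c|h|^{-7/2}\qquad\text{for all }h\in\mathbb Z^p\setminus\{0\}.$$

For such $\alpha$, the points $h\cdot\alpha$ with $|h|\le H$ are $c(2H)^{-7/2}$-separated modulo one. Hence

$$\sum_{0<|h|\le H}\operatorname{dist}(h\cdot\alpha,\mathbb Z)^{-1}\le CH^{7/2}\log(2H).$$

Let $S$ be the set of integers in either $[1,N]$ or $[N/2,N]$. Fix $\chi\in C_c^\infty(\mathbb R^p)$ and let $N^{-1/4}\le t\le1$. Poisson summation, the bound for geometric sums and the rapid decay of $\hat\chi$ give

$$\sum_{k\in S}\sum_{g\in\mathbb Z^p}\chi\Big(\frac{k\alpha+g}t\Big)=t^p\sum_{h\in\mathbb Z^p}\hat\chi(2\pi th)\sum_{k\in S}e^{2\pi ikh\cdot\alpha}=t^p\Big(|S|\int\chi+O\big(t^{-7/2}\log(2/t)\big)\Big).$$

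The error term is $O(N^{7/8}\log N)=o(N)$. First take $\chi$ above the indicator of $[-1,1]^p$. Then take a nonzero $\chi\ge0$ below the indicator of $(-\frac12,\frac12)^p$. Together these choices show, uniformly in $t$, that

$$\#\{k\in S:\|k\alpha\|\le t\}\asymp Nt^p.$$

Summing over dyadic $t\in[N^{-1/4},1]$ gives

$$\sum_{k\in S}\frac1{\|k\alpha\|^2+N^{-1/2}}\asymp N\sum_tt^{p-2}\asymp\begin{cases}N^{5/4},&p=1,\\ N\log N,&p=2,\\ N,&p=3.\end{cases}$$

Up to constants, $N^{-4}V(N)$ lies between the sums for the two choices of $S$. This settles rectangles, hexagons and octagons.

For $\nu>4$, discarding all but three coordinates of $\alpha$ can only increase $V(N)$. Thus $V(N)\le CN^5$ for almost every $\alpha$, and (2) gives the reverse inequality. ∎
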